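# Lifetimes of Size-Induced States in Monostable Cell Populations with Global Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite population of noisy cells can have a collective state that the infinite population lacks. We determine how long such a state can live. The populations studied have $d$ mean fields obeying a Langevin equation with nondegenerate noise of variance of order $1/N$. The drift is confining, has fixed local bounds on four derivatives, and has one equilibrium that attracts a dense set of initial states. Over all such models of size $N$, the longest mean time needed to approach this equilibrium is $O(N)$ for $d=1$ and lies between $\exp(c\sqrt N)$ and $\exp(C\sqrt N\log N)$ for $d=2$. For $d\ge12$ it is $\exp(N^{1-o(1)})$, even if the equilibrium attracts every initial state. The models attaining the lower bounds are tuned to $N$. For an explicit family with two mean fields and a slow rate $\delta\to0$, we prove a first-order transition in the system size at $N_c\approx0.081/\delta^2$ and find the lifetime exponents of both phases.

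---

The collective behavior of globally coupled elements is usually read off from the mean-field equation of the infinite population. Long-lived states of $N$ elements are identified with its attractors, and Freidlin–Wentzell theory [1] gives them lifetimes exponential in $N$. Finite populations are known to do more than this. Pikovsky, Rateitschak and Kurths [2] found numerically a transition that occurs only in finite ensembles of bistable elements. Togashi and Kaneko [3] and Biancalani, Dyson and McKane [4] found states created by finite-size noise, located where a species has almost died out.

Our starting point is the work of Teramae [5] on the experiments of Cohen, Soen and Braun [6]. In those experiments small groups of heart cells alternate between slow and fast beating, while large groups only beat fast. Teramae reduced a pulse-coupled model to a Langevin equation for one mean field with a monostable drift. Below a critical size its stationary density has a second peak, which is a noise-induced transition in the sense of [7]. He asked where such transitions come from and how general they are.

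A second peak does not show that the population stays in the new state for long. The aim here is to decide whether finite size can create a metastable phase in a monostable population, and how stable that phase can be. The answer depends on the number of mean fields.

We take cells with states $x_i\in\mathbb R^d$, driven by independent Wiener processes:
$$dx_i=[F(r)+r-x_i]\,dt+\sigma(r)\,dW_i,\qquad r=\frac1N\sum_{i=1}^Nx_i. \tag{1}$$
The $d$ mean fields then obey exactly
$$dr=F(r)\,dt+\varepsilon\,\sigma(r)\,dW,\qquad \varepsilon=N^{-1/2}. \tag{2}$$
Fix $R,M\ge2$ and let $B_R=\{|r|\le R\}$. A model is *admissible* if the following hold.

- **(A)** $F$ is smooth, $r\cdot F(r)\le-|r|^2/M$ for $|r|\ge R$, and the partial derivatives of $F$ of orders $0$ to $4$ are bounded by $M$ on $B_{R+1}$.
- **(B)** $\sigma$ is $M$-Lipschitz and $M^{-1}I\le\sigma\sigma^{T}\le MI$.
- **(C)** The equation $\dot r=F(r)$ has an equilibrium $r_*$ that attracts a dense set of initial points.

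Let $T_d(N)$ be the supremum, over admissible models and starting points in $B_R$, of the mean time needed to come within distance $1/M$ of $r_*$.

These definitions call for two comments. First, the Langevin equation of [5] is the case $d=1$, $F=-\lambda r+\omega(r)$, $\sigma=\sqrt{\omega(r)}$, with the firing rate $\omega$ suitably extended to $r<0$. Condition (B) allows such state-dependent noise but excludes the degenerate noise behind [3,4]. Second, for one fixed globally stable $F$ the mean time stays bounded as $N\to\infty$. The strength of a size-induced state must therefore be measured over a class of models, and the extremal model will depend on $N$.

**Theorem 1.** *Let $R$ be large enough, and $M$ large enough in terms of $R$. There are constants $c,C>0$, depending only on $R,M,d$, such that for all large $N$:*

*(a) $T_1(N)\le CN$;*

*(b) $\exp(c\sqrt N)\le T_2(N)\le\exp(C\sqrt N\log N)$;*

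*(c) $\exp(N^{1-o(1)})\le T_d(N)\le\exp(CN)$ for $d\ge12$.*

*The upper bounds hold for all $R,M\ge2$. The lower bounds are attained with $\sigma=I$ by families of drifts that are locally bounded in every $C^k$. In (c) their equilibrium is globally asymptotically stable.*

The lower bound in (b) comes from an explicit model. Write $r=(x,y)$, where $y$ may be read as the activity, and put $a(y)=(y-1)(2-y)$ and $g(y)=3-y$. The drift $F_\delta$ is
$$\dot x=xf,\quad f=a(y)+\tanh(x^2-\delta),\qquad \dot y=g(y)(\delta-x^2)+p(y). \tag{3}$$
The smooth function $p$ only provides confinement. It vanishes on $[0,4]$, satisfies $yp(y)<0$ elsewhere, and equals $-y$ for $|y|\ge5$.

The infinite population creeps up the axis $x=0$ to $y=3$. On the way it passes the stretch $1<y<2$, where the axis is repelling. A finite population is thrown off the axis there and sent back to low activity. Define
$$v(y)=\sqrt{g^2+2a/\nu},\qquad S(\nu)=\nu\int_1^2(v-g)\,dy. \tag{4}$$
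Since $S(\nu)/\nu$ decreases strictly from $\infty$ to $0$, the equation $S(\nu)=\nu$ has one root $\nu_c$. Numerically $\nu_c\approx0.081$.

**Theorem 2.** *For every $\delta\in(0,1]$, the point $r_*=(0,3)$ is a linearly stable equilibrium of (3) and attracts almost every initial point. Take $\sigma=I$ and let $\delta\to0$ with $N\delta^2\to\nu\in(0,\infty)$.*

*(i) The mean time to go from $(0,1)$ to the line $y=2$, or to a fixed disc of radius less than $1$ about $(0,3)$, is $\exp[(S(\nu)+o(1))/\delta]$.*

*(ii) The mean time to go from $(0,3)$ to the line $y=2$, or to such a disc about $(0,1)$, is $\exp[(\nu+o(1))/\delta]$.*

*(iii) The stationary probability of $\{y<2\}$ tends to $1$ if $\nu<\nu_c$, and to $0$ if $\nu>\nu_c$.*

The proofs take three steps: the upper bounds, the planar model, and a model with twelve mean fields. We write $\mathcal L$ for the generator of (2). Two standard tools are used throughout.

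The first tool is steering. Given a piecewise $C^1$ path $\gamma$ on a finite time interval and a bounded gain $\Gamma(t)$, let $\tilde{\mathbb P}$ be the law under which
$$r=\gamma+Z,\qquad dZ=-\Gamma Z\,dt+\varepsilon\sigma(r)\,dW,\qquad Z(0)=0.$$
We stop if $|Z|$ reaches a prescribed size. This law adds the drift $u=\dot\gamma-\Gamma Z-F(\gamma+Z)$ to (2). Girsanov's theorem and the relative entropy inequality give, for every event $E$ of the stopped path,
$$\log\mathbb P(E)\ge-\frac{\mathcal H+1}{\tilde{\mathbb P}(E)},\qquad \mathcal H=\frac N2\,\tilde{\mathbb E}\int|\sigma^{-1}u|^2dt. \tag{5}$$
For a nonnegative scalar gain, integration by parts shows that $\sup|Z|$ is at most twice the supremum of the driving martingale. For a nonnegative diagonal gain this holds in each coordinate.

The second tool is repetition. For large $N$ we have $\mathcal L|r|^2\le C-|r|^2/M$ everywhere and $\mathcal L|r|^2\le-1/M$ outside $B_R$. So second moments stay bounded, and the mean return time to $B_R$ from $z$ is at most $M|z|^2$. Suppose a set is hit within time $t$ with probability at least $\pi_0$ from every point of $B_R$. Repeating the trial shows that its mean hitting time is at most $(t+C)/\pi_0$.

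**The first step** is to prove the upper bounds. Steering along a straight line to $r_*$ in unit time, with $\Gamma=0$, has $\mathcal H\le CN$. Hence $T_d(N)\le e^{CN}$ for every $d$.

For $d=1$, condition (C) forces $F\le0$ to the right of $r_*$. There the function $Mr-C_1Ne^{-r}$ is increasing, and $\mathcal L$ applied to it is at most $-1$ if $C_1$ is large. Dynkin's formula bounds the mean hitting time by $CN$. The left side is symmetric, and (a) follows.

For $d=2$, an orbit leading to $r_*$ may be arbitrarily long, but the noise allows the population to skip its loops. Let $\phi_t$ be the flow of $F$, and fix a large integer $K=K(M)$. For a closed square $Q$ with side $h_Q$ and center $z_Q$, let $Q^*$ be the concentric square of side $Kh_Q$, and put
$$L_Q=\sup_{Q^*}\|DF\|,\quad v_Q=|F(z_Q)|+\frac{\varepsilon^2}{h_Q},\quad t_Q=\frac{h_Q}{v_Q},\quad w_Q=\varepsilon\sqrt{t_Q}\le h_Q.$$
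Thus $t_Q$ is the time needed to cross $Q$, and $w_Q$ is the spread caused by the noise in that time. Call $Q$ *good* if $L_Qt_Q\le1/(100K)$, and *bad* otherwise.

Start from the squares of a grid of side $1/(10KM)$ that meet $B_R$, and keep splitting every bad square into four. A bad square $P$ satisfies
$$\varepsilon^2/h_P\le v_P\le100Kh_PL_P. \tag{6}$$
Its side is therefore at least $c\varepsilon$. The splitting stops after $O(\log N)$ generations and leaves a cover by good squares. If $Q$ is a child of $P$, then $v_Q\le2v_P+h_PL_P$, so
$$1/t_Q\le CL_P. \tag{7}$$
In particular $t_Q\ge c$ throughout the cover. Fix a constant $c_0$ such that $\rho=c_0\varepsilon$ is at most every $w_Q$.

**Lemma 1.** *The squares of the cover satisfy $\sum_Qh_Q\,t_Q^{-2/5}\le C\log N$.*

*Proof.* We claim that at most $Ch^{-1}\lambda^{-1/3}$ bad squares of side $h$ have $\lambda<L_P\le2\lambda$. Given this, the sum of $h_PL_P^{2/5}$ over one generation is at most $C\sum\lambda^{1/15}\le C$, where $\lambda$ runs over dyadic values below a constant. The lemma then follows from (7).

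To prove the claim we count with Taylor polynomials, in the manner of Yomdin [8]. Put $\ell=c\lambda^{1/3}$ with $c$ small. If $Kh\ge\ell$, the trivial count $Ch^{-2}$ suffices. Otherwise choose $O(\ell^{-2})$ square blocks of side $2\ell$ such that each $P^*$ lies in one of them.

By (6), $|F|\le Ch\lambda$ on $P^*$. Also some entry $\partial_iF_j$ exceeds $\lambda/2$ in modulus somewhere on $P^*$. Fix the block and the pair $i,j$. By (A), $\partial_iF_j$ is within $\lambda/8$ of a quadratic polynomial $q$ on the block. Then $3\lambda/8\le\sup_{P^*}|q|\le3\lambda$. By equivalence of norms on quadratics, $P^*$ contains an area at least $ch^2$ of the set
$$E=\{|q|\ge\lambda/4,\ |F_j|\le Ch\lambda\}.$$

A line in direction $i$ meets $\{|q|\ge\lambda/4\}$ in at most three intervals of the block, and $|\partial_iF_j|\ge\lambda/8$ on each. So it meets $E$ in length at most $Ch$, and $E$ has area at most $Ch\ell$ in the block. The squares $P^*$ have bounded overlap. Each block thus accounts for at most $C\ell/h$ of them, which proves the claim. ∎

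**Lemma 2.** *Each square $Q$ of the cover is the union of at most $3h_Q/w_Q$ closed sets, called lanes, with the following property. If $z,z'$ lie in one lane, then from any point within $\rho$ of $z$ the process comes within $\rho$ of $\phi_{5t_Q}(z')$, in time at most $9t_Q$, with probability at least $(2+t_Q)^{-C}$.*

*Proof.* Write $h=h_Q$ and $w=w_Q$. On $Q^*$ we have $|F-F(z_Q)|\le v_Q/100$, so orbits from $Q$ move at most $11h$ during times $|t|\le10t_Q$.

If $|F(z_Q)|\le\varepsilon^2/h$, then $Q$ has diameter at most $2w$, and we take it as a single lane. Otherwise $|F(z_Q)|\ge v_Q/2$. Consider the segment of length $2h$ centered at $z_Q$ and perpendicular to $F(z_Q)$. Every orbit from $Q$ meets it at a time $|s|\le2t_Q$. Cut it into at most $3h/w$ closed pieces of length at most $w$. A lane consists of the points of $Q$ whose orbits meet a given piece in this way.

In both cases there are $|s|,|s'|\le2t_Q$ with $|\phi_s(z)-\phi_{s'}(z')|\le2w$. By Gronwall's inequality, $\phi_{5t_Q}(z')$ is within $3w$ of $\phi_T(z)$, where $T=5t_Q+s-s'\in[t_Q,9t_Q]$. Add to $\phi_t(z)$ an affine function of $t$, of size at most $3w$, to obtain a path $\gamma$ from the actual starting point to $\phi_{5t_Q}(z')$. It satisfies $|\dot\gamma-F(\gamma)|\le5w/t_Q$.

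Steer along $\gamma$ with $\Gamma=(T+s_0-t)^{-1}$, where $s_0=c_0^2/(8M)$. Solving the equation for $Z$ gives
$$\tilde{\mathbb E}|Z(t)|^2\le2M\varepsilon^2(T+s_0-t).$$
So $|Z(T)|>\rho$ has probability at most $1/4$. By Doob's inequality, $|Z|$ reaches $Kh/4$ with probability at most $1/4$ if $K$ is large. Until then the process is in $Q^*$, where $|u|\le5w/t_Q+(\Gamma+L_Q)|Z|$. Hence $\mathcal H\le C\log(2+t_Q)$, and (5) applies. ∎

Now take any starting point in $B_R$. By (C) there is $z_0\in B_R$ within $\rho$ of it whose orbit tends to $r_*$. This orbit stays in $B_R$.

Given a point $z_i$ of the orbit, choose a lane containing it. If the lane comes within $1/(2M)$ of $r_*$, stop, since the $\rho$-ball about $z_i$ then lies in the target. Otherwise let $z'$ be the *last* point of the orbit in that lane, and put $z_{i+1}=\phi_{5t_Q}(z')$. No lane is used twice, so the procedure ends.

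By Lemma 2 and the strong Markov property, the target is reached within time $\sum_Q27h_Qt_Q/w_Q\le27N\sum_Qh_Q^2\le CN$, with a probability $\pi_0$ such that
$$-\log\pi_0\le C\sum_Q\frac{h_Q}{\varepsilon\sqrt{t_Q}}\log(2+t_Q)\le C\sqrt N\sum_Qh_Qt_Q^{-2/5}\le C\sqrt N\log N.$$
Repetition gives the upper bound in (b).

**The second step** is the proof of Theorem 2. Since $a-yg=-2$,
$$r\cdot F_\delta=x^2[\tanh(x^2-\delta)-2]+\delta yg+yp\le C-|r|^2.$$
So (A) holds uniformly for $0\le\delta\le1$, for any large $R$ and a suitable $M$.

We check monostability for $\delta>0$. The eigenvalues at $r_*$ are $-2-\tanh\delta$ and $-\delta$. The axis $x=0$ is invariant and is attracted to $r_*$. For $y\le0$ and for $y\ge3$ we have $f\le-1$, so the invariant half-plane $y\ge3$ is attracted as well. By symmetry it remains to consider an orbit in $\{x>0,\ y<3\}$ that does not tend to $r_*$. Its limit set $\Omega$ is a compact subset of this open region. Put
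$$A(y)=\int_1^y\frac ag=\frac{y^2-1}2+2\log\frac{3-y}2,\qquad H=A(y)+\frac12\Big(x^2-\delta-\delta\log\frac{x^2}\delta\Big).$$
For $y\ge0$ one finds
$$\dot H=(x^2-\delta)\tanh(x^2-\delta)\ge0,$$
while $H\ge A(0)$ for $y\le0$. Therefore $\min(H,A(0))$ is nondecreasing along orbits and constant on $\Omega$.

The set $\Omega$ cannot lie in $y\le0$, where $x$ decays. At a highest point of $\Omega$ we have $\dot y=0$ and $\ddot y\le0$, which give $x^2=\delta$ and $1\le y\le2$. There $H\le A(2)<0.12<0.31<A(0)$. So $H$ is constant on $\Omega$ and $\Omega\subset\{y>0\}$. This forces $x^2=\delta$ and $a=0$ on $\Omega$. Hence $\Omega$ is $(\sqrt\delta,1)$ or $(\sqrt\delta,2)$.

At these points the Jacobian has trace $2\delta$ and determinant $2\delta ga'$. They are a source and a hyperbolic saddle, and they attract only a null set. This proves the first assertion.

We turn to the noise, with $\varepsilon^2=(1+o(1))\delta^2/\nu$. Constants may now depend on $\nu$ and on a small number $\eta>0$. Put $\xi=\delta^{2/3}$ and
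$$D_j=\{|x|\le\xi,\ |y-j|\le\eta\},\qquad j=1,3.$$

**Lemma 3.** *Let $0<b<S$ and let $\eta$ be small enough. Uniformly over starting points in $D_1$, the probability of reaching $y=2$ before time $e^{b/\delta}$ tends to zero. The same holds from $D_3$ if $0<b<\nu$.*

*Proof.* We use the identity $e^{-V}\mathcal Le^V=F\cdot\nabla V+\frac{\varepsilon^2}2(|\nabla V|^2+\Delta V)$.

For $D_1$, work in the strip $1+\eta\le y\le2-\eta$. Put
$$q=(1-\eta)a,\quad m=2/\eta,\quad s=qx^2/\varepsilon^2,\quad U'=(1-2\eta)\nu(v-g),$$
$$V=U(y)/\delta-m\log(1+s/m).$$
The terms with $x$-derivatives sum to
$$-\frac1{1+s/m}\Big[q+2s\Big(f-\frac{(1+1/m)q}{1+s/m}\Big)\Big]\le-q,$$
because $f\ge a-\delta\ge(1+\frac3{2m})q$.

Next, $V_y=U'/\delta+O(1)>0$ and $V_{yy}=O(1/\delta)$, uniformly in $x$. So the terms with $y$-derivatives sum to at most
$$gU'+\frac{U'^2}{2\nu}+o(1)\le(1-2\eta)a+o(1).$$
Hence $\mathcal Le^V\le-ce^V$ on the whole strip.

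We also have $\mathcal Le^{U/\delta}\le(C-cx^2/\delta)e^{U/\delta}$, and $e^V\ge c\delta^{2m}e^{U/\delta}$ for $|x|\le1$. It follows that
$$h=e^V+\delta^{2m+1}e^{U/\delta}$$
satisfies $\mathcal Lh\le0$ in the strip. From any point of height $1+2\eta$, the probability of reaching height $2-\eta$ before height $1+\eta$ is thus at most
$$2\delta^{-2m-1}\exp\{-[U(2-\eta)-U(1+2\eta)]/\delta\}.$$
The bracket tends to $S$ as $\eta\to0$.

Before each such attempt $y$ must climb from $1+\eta$ to $1+2\eta$. Its drift there is at most $2\delta$, so the climb lasts at least unit time with conditional probability at least $1/2$. The mean number of attempts up to time $t$ is therefore $O(1+t)$, and the first claim follows.

For $D_3$, work in the box $x^2\le\eta/2$, $|y-3|\le1-\eta$, where $f\le-\eta/2$. Take
$$V=[(1-\eta)\nu g^2+\kappa x^2]/\delta,\qquad\kappa=(2\nu+1)/\eta.$$
Then
$$e^{-V}\mathcal Le^V\le-[2\eta(1-\eta)\nu-o(1)]g^2-x^2/(2\delta)+C\delta\le\delta(C-cV),$$
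so $\mathcal Le^V\le C$. On the boundary of the box $\delta V\ge(1-\eta)^3\nu$, and on $D_3$ we have $\delta V\le\nu\eta^2+o(1)$. Dynkin's formula bounds the probability of leaving the box before time $t$ by
$$\big(e^{(\nu\eta^2+o(1))/\delta}+Ct\big)\,e^{-(1-\eta)^3\nu/\delta}.\qquad∎$$

**Lemma 4.** *Uniformly on any fixed ball, the mean time to reach $D_3$ is at most $e^{(S+o(1))/\delta}$. The mean time to reach $D_1$ is at most $e^{(\nu+O(\eta)+o(1))/\delta}$, where the constant in $O(\eta)$ depends only on $\nu$.*

*Proof.* We steer along paths made of boundedly many pieces of two kinds. A piece is *short* if its duration and $N\int|\dot\gamma-F_\delta(\gamma)|^2dt$ are both $o(1/\delta)$. On it we take $\Gamma=I$.

A piece is *slow* if $\gamma(t)=(0,Y(\delta t))$, with $Y\in[0,4]$ and duration $O(1/\delta)$. On it we take $\Gamma=\mathrm{diag}(k_1,k_2)$ with $k_1=|a(Y)|+\mu$ and $k_2=\mu$, for a small $\mu>0$.

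The process $Z$ is centered Gaussian of size $O(\varepsilon)$, and it reaches size $1$ with vanishing probability. So short pieces contribute $o(1/\delta)$ to $\mathcal H$. On a slow piece,
$$u=\big(-(k_1+a)Z_1,\ \delta(Y'-g)-\mu Z_2\big)+O(\delta|Z|+|Z|^2).$$
After an initial time $o(1/\delta)$ we have $\tilde{\mathbb E}Z_j^2=(1+o(1))\varepsilon^2/(2k_j)$. Moreover $(k_1+a)^2/(4k_1)\le a_++\mu$, where $a_+=\max(a,0)$. Letting $\delta\to0$ and then $\mu\to0$, a slow piece contributes to $\delta\mathcal H$ at most the *cost*
$$\int\Big[\frac\nu2\big(Y'-g(Y)\big)^2+a_+(Y)\Big]d\theta,\qquad\theta=\delta t. \tag{8}$$

We next join any point of the ball to $\{0\}\times[0,4]$ by a short piece. Follow the orbit of $F_0$, which differs from $F_\delta$ by $O(\delta)$, until $|x|\le\xi$. This takes time $O(\xi^{-1}\log\xi^{-1})=o(1/\delta)$, for the following reasons.

- The orbit can visit the regions $y\ge2.9$, $0<y<2.9$ and $y\le0$ only in this order. In the first and last, $f\le-1/2$.
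- In the middle region $\dot y\le-x^2/10$, so $\int x^2dt\le C$. The two intervals where $|a|\le\xi$ have length $O(\xi)$ and are crossed in time $O(1/\xi)$.
- On each of the three remaining intervals $a$ has one sign. The time spent there, multiplied by $\xi$, is at most $|\int a\,dt|$. This is at most the change in $\log|x|$ plus $\int x^2dt$, hence $O(\log\xi^{-1})$.

Then bring $x$ to zero in unit time, letting $y$ continue along the same orbit. This adds $O(N\xi^2)=o(1/\delta)$. If now $y\notin[0,4]$, follow the orbit of $F_\delta$ along the axis. It comes within any fixed distance of $[0,4]$ in bounded time and has speed at least $\delta$, so it enters $[0,4]$ in time $o(1/\delta)$.

To reach $D_3$, move with $Y'=g$ outside $[1,2]$ and with $Y'=v$ inside it, until $|Y-3|\le\eta/2$. By (4) and (8) the cost is at most $S$.

To reach $D_1$ from a height above $2$, first descend to height $2$. Use $Y'=g$ above $3+\eta$, unit speed across $[3-\eta,3+\eta]$, and $Y'=-g$ below that. The cost is at most $2\nu\int_2^3g\,dy+O(\eta)=\nu+O(\eta)$.

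From a height in $[1,2]$, move $x$ to $2\xi$ in unit time and use the short piece above. Under $F_0$, $|x|$ cannot decrease while $1\le y\le2$, so this piece ends below height $1$. From below height $1$, move up to $1$ with $Y'=g$ at no cost.

The steered process ends in the required set with probability tending to one, since $\varepsilon=o(\xi)$. Now apply (5) and repetition. ∎

Parts (i) and (ii) follow from Lemmas 3 and 4 on letting $\eta\to0$.

For (iii), the stationary law is unique and has bounded second moment. Start the process from it. If $\nu<\nu_c$, choose $b$ with $\nu<b<S$, and then $\eta$ small. By Lemma 4 and Markov's inequality, the process visits $D_1$ before time $e^{b/\delta}$ with probability tending to one. By Lemma 3 it is then still in $\{y<2\}$ at time $e^{b/\delta}$, again with probability tending to one. If $\nu>\nu_c$, choose $S<b<\nu$ and use $D_3$. This proves Theorem 2, and the choice $\delta=N^{-1/2}$ gives the lower bound in Theorem 1(b).

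**The third step** is the lower bound in (c). In the planar model $y$ is a timer that has to run out before the noise is noticed. Pushing it through in time $t$ costs about $N/t$ in log-probability, and going unnoticed costs about $t$. The balance gives $\sqrt N$. We now use a digital timer that is much harder to hurry. Letters are reused from here on.

Define $n$ by $16^{n-1}<N\le16^n$, and put $\Lambda=n^{\log n}$ and $N'=N/\Lambda$. Call a function *tame* if it and each of its derivatives are bounded on each compact set by a power of $n$. A tame field divided by $\Lambda$ is locally bounded in every $C^k$, uniformly in $n$. After a change of time, dividing the drift by $\Lambda$ amounts to replacing $N$ by $N'$. We may therefore work with tame fields and the noise $dW/\sqrt{N'}$.

**Lemma 5.** *On $\mathbb R^{10}$ there are a tame field $G$, a coordinate $y_1$, a point $\xi_0$ with $|\xi_0|=2$ and $y_1(\xi_0)=0$, a closed set $\Phi$ of "faults", and a tame function $\alpha$ with values in $[0,1]$ that equals $1$ within distance $n^{-3}$ of $\Phi$. They satisfy $G(\xi)=-\xi$ for $|\xi|\ge50$, $|G|\le Cn^5$ for $|\xi|\le100$, and the following.*

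*(i) An orbit starting within $e^{-n^2}$ of $\xi_0$ reaches $y_1=0.85$, and $\alpha=0$ along it until then.*

*(ii) Every orbit reaches $\Phi$ or $\{y_1\ge0.85\}$.*

*(iii) A noisy path starting within $n^{-3}$ of $\xi_0$ reaches $y_1=0.48$ before $\Phi$ with probability at most $\exp(-N'/n^C)$.*

*Proof.* We run a program by means of a clock, as in Branicky [9], and store bits in base four, as in Siegelmann and Sontag [10]. The coordinates are a clock $u\in\mathbb R^2$ with polar angle $\theta$, a probe $v$, and seven registers $y_1,\dots,y_4,z,q,b$. At $\xi_0$ we have $|u|=2$ and $\theta=0$, and all other coordinates vanish. The clock and the probe obey
$$\tfrac{d}{dt}|u|=2-|u|,\qquad\dot\theta=1,\qquad\dot v=-n^2v\sin\theta.$$

Let $\beta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0.5]$ and to $1$ on $[0.8,\infty)$. One turn of the clock, called a cycle, executes the following program. First set $q\leftarrow1$. Then, for $k=n,\dots,1$, and for each $k$ for $j=4,\dots,1$:

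1. Set $z\leftarrow y_j$, and repeat $z\leftarrow4(z-\beta(z))$ a total of $k-1$ times.
2. Set $y_j\leftarrow y_j+4^{1-k}\beta(q)(1-2\beta(z))$.
3. Set $q\leftarrow\beta(q)\beta(z)$.

If $y_j=\sum_{k\le n}s_{kj}4^{1-k}$ with bits $s_{kj}$, line 1 reads the bit $s_{kj}$. The program then adds $16^{-n}$, modulo $1$, to the binary number $0.s_{11}s_{12}s_{13}s_{14}s_{21}\ldots s_{n4}$, with $q$ as the carry.

There are $O(n^2)$ instructions. Divide the circle into equal arcs, three for each instruction and one idle arc at each end. Let $\chi(\theta)$ be a bump function equal to $1$ on the middle third of each arc and supported in its middle half. An instruction $X\leftarrow\varphi$ is carried out by $\dot b=-n^5\chi\,(b-\varphi)$ on its first arc and by $\dot X=-n^5\chi\,(X-b)$ on its second. Its third arc is a *check*. Registers have no other drift.

Let $E=[0,\frac13]\cup[1,\frac43]$. The set $\Phi$ consists of the states where at least one of the following holds:

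- $\big||u|-2\big|\ge1$;
- the probe or a register has modulus at least $4$;
- $\theta$ is the midpoint of a check, and $z$ or $q$ is at distance at least $0.1$ from $E$.

We choose $\alpha$ to vanish at all states where $\big||u|-2\big|\le1/4$, the other eight coordinates have modulus at most $2$, and, if $\theta$ is in a check, $z$ and $q$ are within $0.01$ of $E$. We cut the field off inside the first two parts of $\Phi$, so that it is smooth and equals $-\xi$ for $|\xi|\ge50$. Up to the first fault this has no effect, and we ignore it.

Consider one cycle, as long as there is no fault. Suppose that the clock deviates from uniform rotation by at most $n^{-4}$ during it. Suppose also that the noises on the registers oscillate by $\omega\le n^{-4}$. The arcs are then executed in order. By the linear relaxation equations, each instruction is carried out with error $O(\omega+e^{-n^2})$. Put $\Delta=Cn^2(\omega+e^{-n^2})$, with $C$ so large that $\Delta$ dominates the sum of all errors. Thanks to the checks, every value of $\beta$ used by the program is exactly $0$ or $1$.

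For a binary word $s$ of length $k$ define
$$I(s)=\sum_{l\le k}s_l4^{1-l}+4^{1-k}[-0.1,\,0.45].$$
These intervals shrink when the word is extended. Distinct words of length $k$ give intervals at least $1.8\cdot4^{-k}$ apart. Let $s$ be the word formed by the successive values of $\beta(z)$ in line 1. Unwinding the recursion for $z$, and using the last check, shows that $y_j$ is within $\Delta$ of $I(s)$. After line 2 the same holds with the last bit of $s$ flipped if $\beta(q)=1$.

Let the *depth* $\kappa\ge1$ of the cycle be the largest $k\le n$ with $4^{-k}\ge10\Delta$. The first reading shows that $y_j$ starts within $2\Delta$ of $I(s)$ for a unique word $s$ of length $\kappa$, its *prefix*. By the separation of the intervals, every reading with $k>\kappa$ returns an extension of the prefix, and line 2 preserves the prefix. Every reading with $k\le\kappa$ returns the first $k$ bits of the current prefix, and line 2 changes it as the exact program would.

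Interleave the four prefixes into a binary number, the *label*. We have shown that a cycle adds $0$ or $16^{-\kappa}$ to the label, modulo $1$. If $\kappa=n$, it adds exactly $16^{-n}$.

Without noise $\kappa=n$. So an orbit that never meets $\Phi$ counts until the leading bit is $1$, and then $y_1\ge0.9-2\Delta$. This proves (ii).

In (i) fewer than $16^n$ cycles are needed. By induction, the $y_j$ stay within $C16^n\Delta$ of the values computed by the exact program, and $z,q$ stay within $C64^n\Delta$ of theirs at each check. Both bounds tend to zero. Also $|v|\le2e^{-n^2}$. Hence $\alpha=0$, which proves (i).

For (iii), put $m=\lfloor N'/n^5\rfloor$. By Gaussian tail bounds, the two assumptions on the noise hold in the first $m$ cycles except with probability $Cm\exp(-cN'/n^8)$. The clock is autonomous, so we may condition on a clock path satisfying its assumption. The cycles are then fixed time intervals of length at most $7$.

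The probe is now a linear Gaussian process. Given its value at the start of a cycle, its variance at the end is at least $ce^{n^2}/N'$, which tends to infinity. So $m$ cycles pass without a fault with probability at most $2^{-m}$.

It remains to treat the case that $y_1$ reaches $0.48$ within $m$ cycles and before any fault. Let $\ell_i$ be the label at the start of cycle $i$, with depth $\kappa_i$. By the separation of the intervals, the label at the end of cycle $i$ agrees with $\ell_{i+1}$ up to the smaller of the two depths. Therefore
$$\ell_{i+1}-\ell_i\le2\cdot16^{-\kappa_i}\le C(16^{-n}+n^4\omega_i^2).$$
Initially $\ell_1<1/16$. The register $y_1$ can reach $0.48$ only when the leading bit is flipped, and this needs a label at least $7/16$ at the start of that cycle. Since $m16^{-n}\to0$, we must have $\sum_{i\le m}\omega_i^2\ge c/n^4$.

The $\omega_i$ are independent and satisfy $\mathbb E\exp(cN'\omega_i^2)\le2$. So this event has probability at most $2^m\exp(-cN'/n^4)\le2^{-m}$. ∎

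We complete the model with two more mean fields, with polar coordinates $(\varrho,\psi)$. The angle is an excitable phase of Ermentrout–Kopell type [11], which fires after a fault and restarts the timer. The radius collapses when the timer runs out.

Take smooth periodic cutoffs with values in $[0,1]$, described for $\psi\in[-\pi,\pi]$:

- $\chi_0=1$ for $|\psi|\le\frac12$ and $\chi_0=0$ for $|\psi|\ge1$;
- $\chi_1=0$ for $|\psi|\le2$ and $\chi_1=1$ for $|\psi|\ge2.4$;
- $\chi_2=0$ for $|\psi|\le2.6$ and $\chi_2=1$ for $|\psi|\ge3$.

With $K=n^{10}$, define a tame field $\tilde G$ on $\mathbb R^{12}$ for $\varrho\ge1$ by
$$\begin{aligned}
\dot\xi&=(1-\chi_1(\psi))\,G(\xi)-K^2\chi_2(\psi)\,(\xi-\xi_0),\\
\dot\psi&=K\,[1-\cos\psi+\alpha(\xi)],\\
\dot\varrho&=-(\varrho-2)(\varrho-3)-K\chi_0(\psi)\,\beta(y_1).
\end{aligned} \tag{9}$$
For $\varrho\le\frac12$ put $\tilde G(r)=-r$, and in between interpolate with a cutoff in $\varrho$. Finally put
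$$F(r)=\tilde G(r)/\Lambda-\zeta(|r|)\,r,$$
where $\zeta$ rises smoothly from $0$ on $[0,110]$ to $1$ on $[120,\infty)$. Since $r\cdot\tilde G\le n^C$ everywhere, (A) holds uniformly in large $n$.

The origin is linearly stable, and we show that it attracts every orbit. If $\varrho<1$ at some time, then $\varrho$ decreases into the region $\varrho\le\frac12$, and the orbit tends to the origin. Suppose instead that $\varrho\ge1$ forever. The radius decreases while it is at least $4$. While $|\xi|\ge50$, $|\xi|$ does not increase, and it decays exponentially during the positive fraction of time when $\chi_1=0$. So the orbit enters the forward invariant set $\{|\xi|\le100,\ \varrho\le4\}$, where it follows (9) up to the change of time.

The angle $\psi$ is nondecreasing, which leaves two cases.

- If $\psi$ is unbounded, it crosses the arc where $\chi_2=1$. This takes time at least $c/K$ and leaves $\xi$ within $e^{-n^2}$ of $\xi_0$. Afterwards $\xi$ follows an orbit of $G$, at first at reduced speed. By Lemma 5(i), $\alpha=0$. So $\psi$ enters $[-\frac12,0]$ within time $O(1/K)$ and stays there until $y_1=0.85$.
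- If $\psi$ is bounded, it tends to $0$ modulo $2\pi$ and $\int\alpha\,dt<\infty$. Then there are no faults after some time. By Lemma 5(ii), $y_1\ge0.85$ at arbitrarily late times.

In both cases $\chi_0(\psi)\beta(y_1)=1$ for a time at least $cn^{-5}$. During it $\varrho$ would fall by at least $cKn^{-5}>3$, a contradiction. The origin is thus globally asymptotically stable.

Now start the noisy process at $\xi=\xi_0$, $\varrho=3$, $\psi=0$, and use the time scale of (9). While $\varrho\ge2$, Itô's formula gives (9) with additive errors whose drift and quadratic variation are $O(1/N')$ per unit time. Except with probability $Ct\exp(-cN'/n^8)$, these errors oscillate by at most $n^{-4}$ on every unit interval up to a time $t\ge1$. On this event the following statements hold.

- The angle crosses the arc $|\psi|\ge\frac12$ forward, in time of order $1/K$, and never slips back there by more than $2n^{-4}$.
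- When such a crossing arrives at $\psi=-\frac32$, $\xi$ is within $O(n^{-4})$ of $\xi_0$. Call the time from this moment, or from time zero, until $\psi=\frac32$ a *run*. During a run $\xi$ follows the noisy equation of Lemma 5. Between runs $\chi_0=0$.
- After a fault in a run, $\alpha$ would stay equal to $1$ for a time $cn^{-8}\gg1/K$. So the run ends within time $O(1/K)$, and meanwhile $y_1$ changes by $O(n^{-4})$.
- As long as $\chi_0(\psi)\beta(y_1)$ has been zero, $|\varrho-3|\le\frac12$ and $|\xi|\le100$.

Thus $\varrho$ can reach $2$ only if, in some run, $y_1$ reaches $0.48$ before any fault. There are $O(Kt)$ runs up to time $t$. By Lemma 5(iii) and the strong Markov property, $\varrho$ reaches $2$ before time $t$ with probability at most $Cn^{10}t\exp(-N'/n^C)$.

The population therefore stays away from the origin for a time $\exp(N'/(2n^C))=\exp(N^{1-o(1)})$, with probability tending to one. For $d>12$, append coordinates obeying $\dot r_j=-r_j$. This completes the proof of Theorem 1.

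To sum up, monostability of the mean-field equation limits the lifetime of a size-induced state by an amount that depends on the number of mean fields. With one, as in [5], no tuning within an admissible class gives more than linear growth in $N$. With two, finite size can create a metastable phase and a first-order transition at a computable size, and the largest logarithmic lifetime is $N^{1/2+o(1)}$. With twelve, a globally stable population can hold a second state for a logarithmic lifetime with the same power of $N$ as a bistable one.

Some limits of these results should be stated. The factor $\log N$ in (b) may not be needed. For $3\le d\le11$ the arguments give only $\exp(c\sqrt N)\le T_d(N)\le\exp(CN)$. The planar model has unstable equilibria, and we do not know whether a globally stable planar model can do as well. The twelve-field model is built for the proof and does not describe heart cells. Equation (2) is exact for the cells (1), but only an approximation for the pulse-coupled cells of [5].

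The closest earlier work differs from ours as follows. Berglund and Gentz [12] proved that noise destroys the delay of a slow passage through a pitchfork bifurcation, with no noise on the slow variable. Model (3) uses this effect. Its $\sqrt N$ law and critical size come from the competition with noise on the slow variable. Grafke and Vanden-Eijnden [13] and Börner et al. [14] showed how repelling slow manifolds alter transition paths between existing attractors. Here the repelling manifold creates the barrier, and there is no second attractor.

For smooth flows on surfaces, Fathi, Figalli and Rifford [15] proved that every chain-recurrent point returns to itself at arbitrarily small action. That result concerns barriers of order $N$, whereas Theorem 1(b) gives the size of the smaller barriers that remain. Lastly, the counter in Lemma 5 is a discrete relative of Whitney's arc [16], along which a function grows although its gradient vanishes. By Sard's theorem such functions have limited smoothness, while the fields constructed here are locally bounded in every $C^k$.

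---

[1] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1998).

[2] A. S. Pikovsky, K. Rateitschak and J. Kurths, Z. Phys. B **95**, 541 (1994).

[3] Y. Togashi and K. Kaneko, Phys. Rev. Lett. **86**, 2459 (2001).

[4] T. Biancalani, L. Dyson and A. J. McKane, Phys. Rev. Lett. **112**, 038101 (2014).

[5] J. Teramae, *System-size effects on the collective dynamics of cell populations with global coupling*, arXiv:nlin/0210048.

[6] N. Cohen, Y. Soen and E. Braun, Physica A **249**, 600 (1998).

[7] W. Horsthemke and R. Lefever, *Noise-Induced Transitions* (Springer, 1984).

[8] Y. Yomdin, Math. Ann. **264**, 495 (1983).

[9] M. S. Branicky, Theoret. Comput. Sci. **138**, 67 (1995).

[10] H. T. Siegelmann and E. D. Sontag, J. Comput. System Sci. **50**, 132 (1995).

[11] G. B. Ermentrout and N. Kopell, SIAM J. Appl. Math. **46**, 233 (1986).

[12] N. Berglund and B. Gentz, Probab. Theory Related Fields **122**, 341 (2002).

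[13] T. Grafke and E. Vanden-Eijnden, *Non-equilibrium transitions in multiscale systems with a bifurcating slow manifold*, arXiv:1704.06723.

[14] R. Börner, R. Deeley, R. Römer, T. Grafke, V. Lucarini and U. Feudel, *Saddle avoidance of noise-induced transitions in multiscale systems*, arXiv:2311.10231.

[15] A. Fathi, A. Figalli and L. Rifford, Comm. Pure Appl. Math. **62**, 445 (2009).

[16] H. Whitney, Duke Math. J. **1**, 514 (1935).
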